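# Separating the Levels of Sketch Width: When Logical Features Cannot Replace Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy sketch uses rules over state features to split planning problems into subproblems of bounded width. Better features often leave narrower subproblems, and at width 0 the sketch is a general policy. We show that this exchange of search for features is not always possible. First, we give a STRIPS domain with two mutually inverse action schemas and, for all $k\ge0$ and $m\ge2$, a class of instances that has a sketch of width at most $w$ over features invariant under $v$-variable counting logic if and only if $w>k$ or $v>m$. The lower bound is unconditional and covers sketches with finite memory and registers. The sketch width hierarchy is therefore strict at every level for the usual description logic features. Second, we consider any logic that contains fixed-point logic with counting (FPC) and is closed under Boolean operations and FPC interpretations. If it captures polynomial time, it expresses a general policy for every polynomial-time recognizable class of solvable instances whose solvable states have bounded width. If it does not, its sketch width hierarchy is strict at every level, and some tractable class has no sketch of bounded width over it.

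## 1 Introduction

Policy sketches divide the work of solving a planning domain between features, which identify subgoals, and a polynomial search, which reaches them (Bonet and Geffner 2021). Drexler, Seipp, and Geffner (2021) showed how well this division can work: seven benchmark domains have small sketches of width at most 2, over features from one description logic grammar. They view a sketch as a general policy with holes that are left to search. Later methods learn sketches for a given width bound, and refine them into policies by lowering the width one level at a time (Drexler, Seipp, and Geffner 2022; 2023).

This leaves a basic question open. Is the search needed, or could better features always fill the holes? With unrestricted features the question is empty, since the optimal goal distance gives a policy with one rule. So it must be asked about a **feature language**. Can width $k+1$ always be reduced to width $k$ within the language? Conversely, can a larger width always make up for a weak language?

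In this work, we answer both questions negatively for features that are invariant under counting logic with boundedly many variables. These include the features of the grammar above and those of message-passing graph neural networks (GNNs). For $k\ge0$ and $m\ge2$ we construct a class $\mathcal Q_{k,m}$ that is solved with width $k+1$ using only the goal counter, and with width 0 using $m+1$ variables. **No sketch solves it with width $k$ and $m$ variables** (Theorem 7). All actions can be undone, so the lower bound does not rest on dead ends. Random tie-breaking and unlimited memory still leave an exponential number of searches (Theorem 11).

We then ask whether a stronger logic would help. For logics that contain FPC and have two standard closure properties, **the hierarchy is strict at every level unless the logic captures polynomial time**. If it does capture polynomial time, it provides policies for all efficiently recognizable classes of solvable instances whose solvable states have bounded width (Theorem 12). Finding an effective logic of this kind, even for width 1, is thus equivalent to finding a logic for polynomial time, a problem open since Gurevich (1988).

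Our separating classes are constructed for the purpose, and our lower bounds concern features that cannot see object names. We first review width and sketches. We then introduce the domain, determine which sketches it has, and turn to general logics. We close with related work and open questions.

## 2 Planning and Width

A problem $P$ consists of a first-order STRIPS domain, a set of objects, an initial state, and a goal. A class $\mathcal Q$ is a set of problems over one domain. We regard a state as a relational structure on the objects. It contains the true atoms, including the static ones, and an atom $p_g(\bar o)$ for each goal atom $p(\bar o)$. Types and constants are treated as static unary predicates.

**Definition 1 (Width).** A sequence $t_0,\dots,t_L$ of atom tuples is an *admissible chain* for $P$ if

1. $t_0$ holds in the initial state,
2. every optimal plan for $t_i$ extends by one action to an optimal plan for $t_{i+1}$, for $i<L$, and
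3. every optimal plan for $t_L$ is an optimal plan for $P$.

The *width* $w(P)$ is the least $k$ for which there is an admissible chain of tuples of size at most $k$. It is 0 if $P$ is solvable in at most one step, and $\infty$ if $P$ is unsolvable.

The algorithm IW($k$) is a breadth-first search. It expands the root, and it expands another generated state only if that state is the first to make some tuple of at most $k$ atoms true. The following holds for any set of goal states.

**Theorem 2 (Lipovetzky and Geffner 2012; Bonet and Geffner 2024).** *If $w(P)\le k$, then IW($k$) generates a closest goal state along an optimal plan, in whatever order it generates successors. For fixed $k$ and a fixed domain, it runs in polynomial time.*

## 3 Features and Sketches

A feature is a Boolean or non-negative integer function of the state. A **sketch** is a finite set of rules $C\mapsto E$ over a finite set of features. Conditions have the form $p$, $\neg p$, $n=0$, or $n>0$. Effects have the form $p$, $\neg p$, $p?$, $n{\downarrow}$, $n{\uparrow}$, or $n?$. A pair of states $(s,s')$ satisfies the rule if $C$ holds in $s$, the features change as $E$ says, and features not mentioned in $E$ keep their values. A question mark allows any change.

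The subproblem $P[s]$ starts in $s$. Its goal states are those of $P$ and the states $s'$ such that $(s,s')$ satisfies a rule. An **execution** starts in the initial state and repeatedly moves from $s$ to a closest goal state of $P[s]$, stopping at a goal of $P$.

**Definition 3.** A sketch *solves $\mathcal Q$ with width $k$* if, on every problem in $\mathcal Q$, every maximal execution is finite, ends in a goal state, and meets only subproblems of width at most $k$.

A well-formed (terminating and goal-separating) sketch of sketch width at most $k$ has this property. Our lower bounds use only Definition 3, and the sketches in our upper bounds are well-formed. A sketch that solves $\mathcal Q$ with width 0 is a **general policy**.

**Indexical sketches** (Bonet, Drexler, and Geffner 2024) add finitely many memory states and registers. A register holds at most one object, and features see it as a unary predicate. Rules are enabled by the memory state and the feature values. A step may change the memory state, and may also do one of two things: load any object of a concept into a register, or move to a closest goal state of the current subproblem with the registers fixed. We let registers start empty; starting them on the initial room would serve equally well below. Definition 3 applies unchanged.

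Let $\mathsf C^v$ be the logic with $v$ variables, counting quantifiers, and infinite conjunctions and disjunctions. We write $s\equiv_v s'$ if $s$ and $s'$ satisfy the same $\mathsf C^v$ sentences.

**Definition 4.** A *$v$-variable feature* is one that takes equal values on $\equiv_v$-equivalent states. An indexical sketch over $v$-variable features must also use concepts defined by $\mathsf C^v$ formulas.

We place no bound on the range or the computational cost of these features. On unary and binary predicates, every concept and role in the grammar of Drexler, Seipp, and Geffner (2021) is definable in $\mathsf C^3$. Composition uses three variables, and transitive closure is an infinite union of compositions. Their counts and distances are hence 3-variable features. Message-passing GNNs on such structures compute 2-variable features (Grohe 2021).

## 4 The Doors Domain

In the Doors domain, a robot moves between rooms connected by directed doors. The fluent predicates are *at* and *open*. The static predicates are $\mathit{from}$, $\mathit{to}$, $\mathit{key}_1$, $\mathit{key}_2$, and two unary labels *short* and *exit*. There are two action schemas.

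- $\mathit{forward}(d,p,q,e_1,e_2)$ requires $\mathit{at}(p)$, $\mathit{from}(d,p)$, $\mathit{to}(d,q)$, and both $\mathit{key}_i(d,e_i)$ and $\mathit{open}(e_i)$ for $i=1,2$. It adds $\mathit{at}(q)$ and $\mathit{open}(d)$, and deletes $\mathit{at}(p)$.
- $\mathit{back}(d,p,q)$ requires $\mathit{at}(q)$, $\mathit{from}(d,p)$, $\mathit{to}(d,q)$, and $\mathit{open}(d)$. It adds $\mathit{at}(p)$, and deletes $\mathit{at}(q)$ and $\mathit{open}(d)$.

Keys are thus doors, and a door can be opened when one of its first keys and one of its second keys are open. Initially, only a *master* door is open. It connects no rooms, and it is the key whenever we specify no other.

The room graph will be acyclic. A reachable state is therefore described by its **trail**, the path of open doors from the initial room to the robot. The action *forward* extends the trail, and *back* removes its last door. The reachable states form a tree whose edges can be crossed in both directions.

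The instances combine two parts. Barriers limit what a search can reach, and parity grids limit what a feature can see.

### 4.1 Barriers

A **barrier of order $k$** has rooms $a_0,\dots,a_k$, $b_1,\dots,b_k$, and $c_0,\dots,c_k$. Its doors are as follows, for $i=1,\dots,k$:

- an *entry* door into $a_0$;
- a *shortcut* from $a_{i-1}$ to $a_i$, labeled *short*;
- a *detour*, made of a door $d_i$ from $a_{i-1}$ to $b_i$ and a door $d'_i$ from $b_i$ to $a_i$;
- a *gate* from $a_k$ to $c_0$;
- a *check* from $c_{i-1}$ to $c_i$, whose only first key is $d_i$.

**Lemma 5.** *Suppose that the entry door of a barrier of order $k$ is closed in $s$, and that $j\le k$. Then IW($j$), started in $s$ with any successor order, generates no state whose trail continues beyond the room $c_k$ of this barrier.*

*Proof.* Suppose it generates one. This trail has passed all checks, so it has taken all $k$ detours. Let $x$ and $y$ be its prefixes that end in $a_0$ and $c_0$. Since $s$ is not in the subtree of $x$, the search generated $x$ at some depth $D$, generated $y$ at depth $D+2k+1$ by opening the gate, and expanded $y$.

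Hence some tuple $t$ with $|t|\le j$ is true for the first time in $y$. It contains $\mathit{at}(c_0)$ or $\mathit{open}(\mathit{gate})$, because all other atoms of $y$ hold in its parent. Let $X$ be the set of atoms of $t$ that hold in $x$. Let $I$ be the set of indices $i$ such that $t$ contains $\mathit{open}(d_i)$ or $\mathit{open}(d'_i)$. Then $|X|+|I|\le j-1<k$.

Let $q_0,\dots,q_e$ be the route from $a_0$ to $c_0$ that takes the detours in $I$ and the shortcuts elsewhere. Its length is $e=k+|I|+1\le2k$. Let $t_u$ consist of $X$, the atom $\mathit{at}(q_u)$, and $\mathit{open}(d_i)$ for each $d_i$ that the route uses before $q_u$. Then $|t_u|\le j$.

We show by induction that some state generated at depth at most $D+u$ satisfies $t_u$. For $u=0$, take $x$. For the step, the first generated state that satisfies $t_u$ has depth at most $D+u$ and is expanded. The next door of the route needs only the master key, and opening it makes $t_{u+1}$ true.

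So a state generated before $y$ satisfies $t_e$. When the robot is in $c_0$, the gate is open, and $d'_i$ is open if $d_i$ is. This state therefore satisfies $t$, a contradiction. ∎

### 4.2 Parity Grids and Instances

The second part adapts the construction of Cai, Fürer, and Immerman (1992), in the form used by Fürer (2001). Take the $m\times m$ grid graph, with $m\ge2$. Call its vertices *cells*, and number them $1,\dots,m^2$ row by row. Attach an extra edge *out* to the last cell only.

A **parity grid of order $m$** has rooms $g_0,\dots,g_{m^2-1}$. Cell $i$ has one door for each map $\alpha$ from its incident edges to $\mathbb F_2$ whose values sum to 0. These doors start in $g_{i-1}$, and they lead to $g_i$ if $i<m^2$. The doors of the last cell are labeled *exit*, and $\alpha(\mathit{out})$ is their *output*. If a cell has a left neighbor, the first keys of its door $\alpha$ are the doors of that neighbor that agree with $\alpha$ on the shared edge. The second keys are defined in the same way from the neighbor above.

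The grid has two properties.

- **(G1)** Every trail that ends in a grid room can be extended. Each cell has a right, lower, or *out* edge, whose value can be chosen to make the sum 0.
- **(G2)** If we choose one door per cell, agreeing on all shared edges, then the exit door has output 0. Summing over all cells counts every edge except *out* twice. In particular, this applies to the doors of a trail.

A **corridor** is a barrier of order $k$ followed by a parity grid of order $m$, with $c_k=g_0$. Fix $n\ge1$ and $B\ge2$. An instance has *junction* rooms $(i,x)$ for $0\le i\le n$ and $x\in\mathbb F_2$. For each $1\le i\le n$, each $x\in\mathbb F_2$, and each *label* $l\in\{1,\dots,B\}$, it has a separate corridor $(i,x,l)$ whose entry door starts in $(i-1,x)$. Junctions belong to no corridor.

A *wiring* $h$ maps corridors to $\mathbb F_2$. In the problem $P(h)$, an exit door of corridor $(i,x,l)$ with output $o$ leads to junction $(i,h(i,x,l)+o)$. The robot starts in $(0,0)$ and must reach $(n,0)$. Each corridor has doors to both junctions of the next layer, but by (G2) the robot can only arrive at the one given by $h$.

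For a *password* $\pi\in\{1,\dots,B\}^n$, define

$$h_\pi(i,x,l)=\begin{cases}0&\text{if }x=0\text{ and }l=\pi_i,\\1&\text{otherwise.}\end{cases}$$

The class $\mathcal Q_{k,m}$ contains the problems $P(h_\pi)$ for all $n$, $B$, and $\pi$. Each has $O(nB(k+m^2))$ objects.

One polynomial-time planner solves all of these classes. It simulates each corridor separately, avoiding shortcuts and otherwise taking any available door, and so learns $h$. It then finds a path among the junctions. Features with $m$ variables, in contrast, cannot read the wiring.

**Lemma 6.** *Let $\mathfrak A$ and $\mathfrak B$ consist of the static and goal atoms of $P(h)$ and $P(h')$, extended with the same unary predicates. Suppose that these added predicates contain no grid door of a corridor on which $h$ and $h'$ differ. Then $\mathfrak A\equiv_m\mathfrak B$. Moreover, for each object of a corridor in $\mathfrak A$, some object of the same corridor in $\mathfrak B$ satisfies the same $\mathsf C^m$ formulas.*

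The fluents and the registers are unary, so the lemma applies to states with registers.

*Proof.* By transitivity, we may assume that the wirings differ on one corridor. We use the bijective $m$-pebble game (Hella 1996). In each round, Spoiler lifts one pair of pebbles, Duplicator names a bijection, and Spoiler places the pair on an object and its image. If Duplicator can keep the pebbled objects partially isomorphic forever, then the structures are $\equiv_m$-equivalent, and pebbled objects satisfy the same $\mathsf C^m$ formulas. Our bijections will only permute doors within the cells of this corridor, so both claims will follow.

Let $\mathcal F$ be the family of the following sets of cells: the bottom row; the right column without its bottom cell; and each union of a row and a column of the top left $(m-1)\times(m-1)$ subgrid. The union of any two members is connected. Any $m$ cells miss some member: if they meet the first two sets, at most $m-2$ of them lie in the subgrid, which leaves one of its rows and one of its columns free.

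Call a cell pebbled if one of its doors is. Duplicator maintains a map $\tau$ from the edges to $\mathbb F_2$ such that:

1. $\tau(\mathit{out})=1$;
2. $\tau$ has odd sum at exactly one cell $z$, and $z$ lies in a member of $\mathcal F$ with no pebbled cell;
3. each pebbled door $\alpha$ of this grid is matched with $\alpha+\tau$, restricted to its cell, and every other pebbled object is matched with itself.

Initially $\tau$ is 1 only on *out*, and $z$ is the last cell.

These conditions give a partial isomorphism. Adding $\tau$ preserves cells, equality, and agreement on shared edges. For an exit door it flips the output, which cancels the change of wiring, so the target room is preserved. The added predicates are false on all doors of this grid.

After Spoiler lifts a pair, at most $m-1$ cells are pebbled. For each cell $\gamma$, choose a member of $\mathcal F$ that misses these cells and $\gamma$, and a cell $z_\gamma$ in it. There is a path from $z$ to $z_\gamma$ through unpebbled cells. Flip $\tau$ along this path to obtain $\tau_\gamma$. This map agrees with $\tau$ on the edges of pebbled cells and has odd sum only at $z_\gamma\ne\gamma$. Hence $\alpha\mapsto\alpha+\tau_\gamma$ permutes the doors of $\gamma$.

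Duplicator plays these permutations, and the identity elsewhere. If Spoiler picks a door of $\gamma$, Duplicator replaces $\tau$ by $\tau_\gamma$. Otherwise $\tau$ is kept. The three conditions hold again. ∎

## 5 Sketches for the Doors Domain

We can now say exactly which combinations of search and features solve $\mathcal Q_{k,m}$.

**Theorem 7.** *Let $k,w\ge0$, $m\ge2$, and $v\ge1$. Some sketch over $v$-variable features solves $\mathcal Q_{k,m}$ with width $w$ if and only if $w>k$ or $v>m$. The same holds for indexical sketches.*

We present the two sketches first and the lower bound afterwards. Call a trail in $P(h_\pi)$ **good** if it uses no shortcut and its corridor labels form a prefix of $\pi$. By (G2), all good trails follow the same sequence of rooms $p_0,\dots,p_L$ from $(0,0)$ to $(n,0)$. A good trail has the keys to the checks it meets, so by (G1) it has a good extension whenever its length is less than $L$.

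### 5.1 A Sketch of Width $k+1$

Consider the single rule $\{\#g>0\}\mapsto\{\#g{\downarrow}\}$. The goal counter $\#g$ is a 1-variable feature in this domain. The sketch is well-formed, and its only subproblem is the whole problem.

**Lemma 8.** *Every problem in $\mathcal Q_{k,m}$ has width at most $k+1$ from each of its reachable states.*

*Proof.* Let $t_i$ contain $\mathit{at}(p_i)$. If $p_i$ is a barrier room, add $\mathit{open}(d_j)$ for each door $d_j$ of this barrier that precedes $p_i$. Then $|t_i|\le k+1$.

The tuple $t_i$ holds exactly in the good trails of length $i$. Indeed, a trail that takes a wrong label never returns to the rooms $p_0,\dots,p_L$. The checks exclude shortcuts in earlier barriers, and the *open* atoms of $t_i$ exclude them in the current one.

Let $s$ be reachable, and let $\sigma$ be its longest good prefix, of length $u$. Form a chain from the atoms $\mathit{at}(p)$ for the rooms on the trail of $s$, from its end back to $p_u$, followed by $t_{u+1},\dots,t_L$.

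For a room $p$ in the first part, the only optimal plan for $\mathit{at}(p)$ is to back up to the prefix that ends in $p$. By acyclicity, any other state in $p$ lies outside the subtree of this prefix and is farther away.

For $i>u$, the path from $s$ to a good trail of length $i$ passes through $\sigma$. Its remainder has at least $i-u$ steps, with equality exactly for the extensions of $\sigma$. So the optimal plans for $t_i$ are those that back up to $\sigma$ and then follow a good extension. For $i<L$, each extends by one step to an optimal plan for $t_{i+1}$. As $t_L$ is the goal, the chain is admissible. ∎

### 5.2 A Policy with $m+1$ Variables

Let $\varphi(x)$ say that there is an object $x_\gamma$ for each cell $\gamma$ of the $m\times m$ grid, with $x$ at the last cell, such that $\mathit{key}_1(x_\gamma,x_{\gamma'})$ holds when $\gamma'$ is the left neighbor of $\gamma$, and $\mathit{key}_2(x_\gamma,x_{\gamma'})$ holds when $\gamma'$ is the neighbor above.

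A door between rooms is *usable* unless it is a shortcut or an exit door that violates $\varphi$. It is *useful* if it is usable and a path of usable doors leads from its target to the goal room.

We take three features. The Boolean feature *bad* is true iff some door on the trail is not useful. The feature *len* counts the open doors. The feature *dist* is the distance from the robot to the goal room along usable doors, or the number of objects if there is no such path. The rules are

$$
\begin{aligned}
r_1&=\{\mathit{bad}\}\mapsto\{\mathit{bad}?,\ \mathit{len}{\downarrow},\ \mathit{dist}?\},\\
r_2&=\{\neg\mathit{bad},\ \mathit{dist}>0\}\mapsto\{\mathit{len}{\uparrow},\ \mathit{dist}{\downarrow}\}.
\end{aligned}
$$

Rule $r_1$ asks the robot to back out of a mistake, and rule $r_2$ asks it to advance without making one. The sketch does not depend on $k$.

**Lemma 9.** *This sketch uses $(m+1)$-variable features, is well-formed, and solves $\mathcal Q_{k,m}$ with width 0.*

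*Proof.* In $\varphi$, quantify the cells in decreasing order. Neighboring cells are at most $m$ positions apart, so $m+1$ variable names can be reused cyclically. Paths of a given length need three variables, and $3\le m+1$.

For an exit door $x$, the key relations force each $x_\gamma$ to be a door of cell $\gamma$ in the same grid. So $\varphi(x)$ implies output 0 by (G2). Conversely, every exit door on a trail satisfies $\varphi$. The rooms with a usable path to the goal are therefore exactly the rooms $p_i$, at distance $L-i$. Hence *bad* is false exactly on good trails.

In a bad state, one *back* action satisfies $r_1$. In a good non-goal state, one good extension satisfies $r_2$. All subproblems thus have width 0.

The features separate goals because $\mathit{dist}=0$ holds exactly in goal states. Rule $r_2$ keeps *bad* false, so $r_1$ never follows $r_2$. Runs of $r_1$ decrease *len*, and runs of $r_2$ decrease *dist*. So the sketch terminates. ∎

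### 5.3 No Sketch of Width $k$ with $m$ Variables

*Proof of Theorem 7.* Lemmas 8 and 9 give the "if" direction. For the converse, suppose that an indexical sketch with $\rho\ge0$ registers and $m$-variable features solves $\mathcal Q_{k,m}$ with width $k$.

Take $n=1$, $B=\rho+3$, and password 1. Call this problem $P$, and let $G$ be the corridor $(1,0,1)$. Call a state with registers *clean* if its trail does not enter $G$ and no register holds an object of $G$. The initial state is clean, and no goal state is. We show that whenever a step is possible from a clean state, a step to a clean state is possible. This gives a maximal execution that never reaches the goal, a contradiction.

Let $s$ be clean. Of the other $\rho+2$ corridors that start in $(0,0)$, the trail touches at most one, and the registers touch at most $\rho$. Choose an untouched corridor $F$. Let $P'$ be the problem whose password is the label of $F$. Let $\iota$ exchange $F$ and $G$, object by object. Then $\iota$ is an isomorphism from $P$ to $P'$ that fixes the trail of $s$ and the registers. The wirings of $P$ and $P'$ differ only on $F$ and $G$.

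First, a step that only changes the memory state preserves cleanliness.

Second, suppose that a rule can load an object $o$ from a concept. If $o$ is outside $G$, load it. Otherwise, $\iota(o)$ lies in $F$ and belongs to the concept in $P'$. By Lemma 6, some object of $F$ belongs to the concept in $P$. Load that object.

Third, suppose that the step solves a subproblem. Its width is at most $k$, so IW($k$) generates one of its closest goal states $s'$. If $s'$ does not enter $G$, move there. Otherwise, by Lemma 5, its trail stays within the barrier of $G$. It is then not a goal of $P$, so $(s,s')$ satisfies a rule.

Let $s''=\iota(s')$ be the corresponding trail in the barrier of $F$. It is at the same distance from $s$, since both paths pass through the root. No grid door of $F$ or $G$ is open in $s''$. With the registers included, Lemma 6 gives

$$(P,s')\cong(P',s'')\equiv_m(P,s'').$$

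So $s'$ and $s''$ have the same feature values in $P$, and $(s,s'')$ satisfies the same rule. Hence $s''$ is also a closest goal state of the subproblem, and it is clean. ∎

The proof uses a single instance, so the bound also holds for sketches tailored to that instance.

**Corollary 10.** *Let $\mathcal G$ be the feature grammar of Drexler, Seipp, and Geffner (2021).*

1. *For every $k\ge0$, the least width with which a sketch over $\mathcal G$ solves $\mathcal Q_{k,3}$ is $k+1$.*
2. *The class $\bigcup_k\mathcal Q_{k,2}$ has a two-rule general policy over $\mathcal G$, but no sketch of bounded width over 2-variable features.*
3. *The class $\bigcup_{k,m}\mathcal Q_{k,m}$ is solvable in polynomial time, but has no sketch of bounded width over $v$-variable features for any $v$.*

*Proof.* The lower bounds follow from Theorem 7, and the goal counter is in $\mathcal G$. For $m=2$, the formula $\varphi$ is the concept

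$$\exists\big((\mathit{key}_1\circ\mathit{key}_2)\sqcap(\mathit{key}_2\circ\mathit{key}_1)\big).\top.$$

Boolean operations then give the concept $U$ of usable doors. With $S=(\mathit{from}^{-1}|_U)\circ\mathit{to}$, the useful doors are $U\sqcap\exists(\mathit{to}\circ S^*).\mathit{at}_g$. So *bad* is an emptiness test, *len* is a count, and *dist* is $\mathit{ConceptDist}(\mathit{at},S,\mathit{at}_g)$. Its value in the absence of a path plays no role in Lemma 9. ∎

### 5.4 Random Tie-Breaking and Unlimited Memory

The proof of Theorem 7 breaks ties against the sketch. One might hope that a few random restarts would repair the failure. Long passwords rule this out.

Name each door by its place in its corridor, and include the label in the name of an entry door. The **address** of a state is the sequence of names along its trail. The set of addresses does not depend on the wiring, and each address denotes one state.

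A **$(k,m)$-agent** works in rounds. In each round it chooses an address, a bound $j\le k$, and an ordering of the addresses. IW($j$) is run to exhaustion from that address, with successors in that order. The agent learns the addresses of the generated states and the values of all $m$-variable features on them. It may use unlimited memory, computation, and randomness. This covers the execution of a sketch over such features by $\mathrm{SIW}_R$, with width bound $k$ and random tie-breaking.

**Theorem 11.** *Let $B=2$ and let $\pi$ be a uniformly random password of length $n$. A $(k,m)$-agent generates a goal state of $P(h_\pi)\in\mathcal Q_{k,m}$ within $T$ rounds with probability at most $T/2^n$.*

By Lemma 8, a single run of IW($k+1$) solves the same problem.

*Proof.* Consider a round whose address has the label sequence $\beta$, of length $u\le n$. By Lemma 5, the search opens grid doors only in the corridors entered by the starting trail. So it generates no goal unless $\beta=\pi$.

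We claim that the answer is the same for any two passwords $\pi,\pi'\ne\beta$. Let $C_1,\dots,C_u$ be the corridors entered in $P(h_\pi)$. Put $x_0=0$ and $x_i=h_\pi(C_i)$, and define $x'_i$ likewise for $\pi'$. Let $\delta_i=x_i+x'_i$ for $i\le u$, and $\delta_i=0$ for $i>u$. Then $\delta_0=0$. Also $\delta_n=0$, because $x_n=x'_n=1$ if $u=n$.

In $P(h_{\pi'})$, rename junction $(i,x)$ to $(i,x+\delta_i)$, and corridor $(i,x,l)$ to $(i,x+\delta_{i-1},l)$. This preserves the initial room, the goal, and all addresses. The result is the isomorphic problem $P(h')$ with

$$h'(i,x,l)=h_{\pi'}(i,x+\delta_{i-1},l)+\delta_i.$$

We have $h'(C_i)=x'_i+\delta_i=h_\pi(C_i)$. So $P(h_\pi)$ and $P(h')$ differ only in the exit doors of other corridors, and neither search opens a grid door there. The two searches therefore generate the same trails in the same order. By Lemma 6, corresponding states have the same feature values. This proves the claim.

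Fix the agent's random choices, and run it for $T$ rounds, always giving the answer common to the passwords other than $\beta$. This run names at most $T$ label sequences. For every other password, it is the real run and generates no goal. Averaging over the random choices gives the bound. ∎

## 6 Sketches over Stronger Logics

A logic that solves linear equations can read the wiring of a parity grid. We now show that such additions cannot make search unnecessary until they reach all of polynomial time.

A **logic** $\mathcal L$ specifies which isomorphism-closed classes of finite relational structures are *definable*. We call it **closed** if it contains FPC, and its definable classes are closed under Boolean operations and under preimages by FPC interpretations. Examples are FPC itself, rank logic, and choiceless polynomial time with counting. A logic **captures polynomial time** if it defines every isomorphism-closed class that is decidable in polynomial time.

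An **$\mathcal L$-feature** over $\mathcal Q$ is a feature $f$ for which the tests $f(s)=0$ and $f(s')<f(s)$ agree with $\mathcal L$-definable classes on the reachable states of $\mathcal Q$. A pair of states of one problem is read as a structure with two copies of the fluent predicates, and Boolean values are read as 0 and 1. For closed $\mathcal L$, whether a pair satisfies a rule over $\mathcal L$-features is then $\mathcal L$-definable too.

A class has **hereditary width at most $k$** if its problems are solvable and have width at most $k$ from every solvable reachable state. It is **recognizable** if one can decide in polynomial time whether a structure is isomorphic to one of its reachable states.

**Theorem 12.** *For a closed logic $\mathcal L$, the following are equivalent.*

1. *$\mathcal L$ captures polynomial time.*
2. *Every recognizable class of bounded hereditary width has a general policy over $\mathcal L$-features.*
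3. *For some $k\ge0$, every recognizable class of hereditary width at most $k+1$ is solved with width $k$ by a sketch over $\mathcal L$-features.*

*If they fail, there is one STRIPS domain with classes $\mathcal Q_0,\mathcal Q_1,\dots$ such that the least width with which a sketch over $\mathcal L$-features solves $\mathcal Q_k$ is $k+1$. Their union is solvable in polynomial time and has no such sketch of bounded width.*

This theorem concerns sketches without registers, and its classes have dead ends.

*Proof.* Assume (1), and let $\mathcal Q$ be recognizable with hereditary width at most $k$. Let $V(s)$ be the length of the plan that IW($k$) finds from $s$. If it finds none, let $V(s)$ be a bound that exceeds all such lengths and depends only on the number of objects. By Theorem 2, $V$ is the optimal goal distance on solvable reachable states, and it equals this bound on the other reachable states. So it is invariant under isomorphism there. Restricted to recognized states, the two tests for $V$ are isomorphism-closed and decidable in polynomial time. Hence $V$ is an $\mathcal L$-feature, and $\{V>0\}\mapsto\{V{\downarrow}\}$ is a general policy. This proves (2), which implies (3).

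Now suppose that (1) fails. Let $K$ be an isomorphism-closed polynomial-time class that is not definable. Numbering the $n$ elements of a structure $A$ turns its relations into a bit string. Fix circuits $\Gamma_n$ with binary gates, constructible in time polynomial in $n$, that decide from any such string whether $A\in K$.

**The domain.** We keep *forward*, drop *back*, and add two kinds of schemas.

- A *naming* action requires $\mathit{at}(p)$, $\mathit{next}(p,q)$, and $\mathit{free}(x)$. It moves the robot to $q$, deletes $\mathit{free}(x)$, and adds $\mathit{named}(q,x)$.
- For each relation symbol $R$ of $K$ and each bit $b$, a *reading* action requires $\mathit{at}(p)$, $\mathit{reads}_{R,b}(d,p,q,\bar u)$, $R^b(\bar x)$, and $\mathit{named}(u_i,x_i)$ for each argument $i$. It moves the robot to $q$ and opens $d$. The static predicates $R^1$ and $R^0$ hold $R$ and its complement. Doors opened by reading have no *from* or *to* atoms.

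**The instances.** The problem $P_k(A)$ contains the elements of $A$, all initially free. It has an initial room, a goal room, and two disjoint *branches* between them, numbered 0 and 1. Branch $\beta$ consists of the following parts, in order:

1. a barrier of order $k$;
2. $n$ naming steps, whose target rooms serve as the numbers $1,\dots,n$;
3. for each input bit of $\Gamma_n$, a step with two reading doors, of *values* 0 and 1, which read this bit under the chosen numbering;
4. for each circuit gate in topological order, a step with one door for each pair of input values. Its first and second keys are the doors of the two inputs that have these values, and its own value is the resulting output;
5. a door to the goal room, whose first keys are the doors of the circuit's output that have value $\beta$.

We add a static linear order on the rooms and doors. Let $\mathcal Q_k$ be the class of all problems $P_k(A)$. The reachable states again form a tree. The proof of Lemma 5 uses only this fact and the *forward* actions in the barrier, so the lemma still holds.

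**Width and recognizability.** After the barrier, all action sequences in a branch visit the same rooms. They number $A$ in some way and evaluate $\Gamma_n$, without getting stuck before the last door. That door can be opened exactly in the *correct* branch, which is branch 1 if $A\in K$ and branch 0 otherwise.

So the solvable states are the initial state and the states of the correct branch that have used no shortcut. Define tuples along this branch as in Lemma 8. The $i$-th tuple holds exactly in the solvable states of depth $i$, and each such state is a goal or has a solvable successor. From any solvable state, the remaining tuples thus form an admissible chain. Hence $\mathcal Q_k$ has hereditary width at most $k+1$, and the goal counter solves it with that width. A planner for the union of the classes decides whether $A\in K$ and follows the correct branch.

The rooms and doors, with their static atoms, form an ordered structure that is computable from $n$ in polynomial time for fixed $k$. To recognize a state, we compare its ordered part with this structure, check that the remaining static atoms describe some $A$, and replay the actions recorded by its *open* and *named* atoms. So $\mathcal Q_k$ is recognizable.

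By the theorem of Immerman (1986) and Vardi (1982), fixed-point logic expresses every polynomial-time query on ordered structures. The ordered part can therefore be defined on the number sort of FPC. It follows that $A\mapsto P_k(A)$ is an FPC interpretation.

**The lower bound.** Suppose that a sketch over $\mathcal L$-features solves $\mathcal Q_k$ with width $k$. Let $s_0$ be the initial state, and let $S$ be the set of nonempty trails that stay within one of the two barriers. This is a finite list that does not depend on $A$, and it contains no goal state. Call $s\in S$ *selected* if $(s_0,s)$ satisfies a rule and no shorter trail in $S$ does.

The state $s_0$ is not a goal of its own subproblem, since that would give an infinite execution. By Theorem 2 and Lemma 5, some closest goal state of this subproblem lies in $S$. So selected states exist, and each is a closest goal state. Each is therefore visited by an execution, is solvable, and lies in the correct branch. Consequently,

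$$A\in K\iff\text{some state of }S\text{ in branch 1 is selected.}$$

For each $s\in S$, the map $A\mapsto(s_0,s)$ is an FPC interpretation. The right-hand side is thus a finite Boolean combination of $\mathcal L$-definable properties of $A$. This makes $K$ definable, a contradiction.

As $k$ was arbitrary, (3) fails. A sketch of width $k$ for the union would also solve $\mathcal Q_k$, which proves the last claim. ∎

**Corollary 13.** *The sketch width hierarchy is strict at every level for FPC features and for rank logic features. Moreover, a logic for polynomial time in the sense of Gurevich exists if and only if there is a closed logic, with decidable syntax and an effective translation of sentences into polynomial-time algorithms, over which every recognizable class of hereditary width at most 1 has a general policy.*

*Proof.* Neither FPC (Cai, Fürer, and Immerman 1992) nor rank logic (Lichter 2023) captures polynomial time. A logic for polynomial time is one with the stated syntax and translation that captures polynomial time. It defines exactly the isomorphism-closed polynomial-time classes, so it is closed. The equivalence is then Theorem 12 with $k=0$. ∎

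A recent preprint (OpenAI 2026) states that choiceless polynomial time with counting does not capture polynomial time. Given that result, the hierarchy is strict for this logic as well.

## 7 Related Work

**Sketches and width.** Bonet and Geffner (2021; 2024) introduce sketches, identify policies with sketches of width 0, and derive bounded width from the existence of suitable optimal policies. Theorem 12 concerns the opposite direction. Drexler, Seipp, and Geffner (2023) build hierarchical policies by repeatedly reducing width. Corollary 10 shows that the required narrower sketch can fail to exist at any level, however large the pool drawn from the grammar. Mao et al. (2023) compile problems of bounded *regression* width into relational neural policies of bounded arity. The class $\bigcup_m\mathcal Q_{0,m}$ shows that the analogous statement fails for the width of Definition 1.

**Expressive power of features.** Ståhlberg, Bonet, and Geffner (2022) and Drexler et al. (2024) relate failures of learned policies to states that two-variable logic cannot distinguish. The closest construction we know is in the preprint *Plan Length Is Not Difficulty* (2026). It gives a STRIPS domain in which no fixed Weisfeiler–Leman dimension determines the optimal plan length. Such a result does not by itself exclude a suboptimal policy, or a sketch that searches past the states it cannot tell apart.

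**Lookahead.** Aichmüller and Geffner (2025) and Aichmüller et al. (2026) combine GNNs with IW searches, and observe that lookahead often lowers the expressive power needed. Corollary 10 shows that there are classes where no bounded width saves even one variable. The latter work also remarks, citing Bonet and Geffner (2024), that width-2 goals do not always split into width-1 subgoals. We know of no earlier proof that separates all levels for an entire feature logic.

**Techniques.** The strategy in Lemma 6 follows the use of cops-and-robber games by Dawar and Richerby (2007), with the standard bramble of the grid (see Seymour and Thomas 1993). Building an order by arbitrary choices, as in Theorem 12, goes back to nondeterministic query languages (Abiteboul and Vianu 1991). The last step of Theorem 11 is the usual argument for a combination lock. What we add is the barrier, and its combination with these ideas in problems whose width is exactly $k+1$.

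## 8 Conclusions and Future Work

We have shown that the search in a sketch adds expressive power at every level of width. For features with boundedly many variables, this holds in a domain with two inverse actions, where neither width nor variables can be partly traded for the other. For closed logics, it holds unless the logic captures polynomial time. A learner that fixes a width bound and one of these feature languages is therefore incomplete, already on classes whose width is one higher.

The results do not determine the least sketch width of any competition domain. They also depend on the absence of an order on the objects. If each instance carries a linear order, the first part of the proof of Theorem 12 gives FPC policies for recognizable classes of bounded hereditary width. Our lower bounds do not cover recursive modules (Bonet, Drexler, and Geffner 2024) or backtracking rules (Drexler et al. 2026). A natural next question is whether Theorem 12 remains true for domains in which every action can be undone.
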